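# Linear Losses Are the Asymptotic Worst Case for Shuffled DP-SGD on Smooth Non-Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Rényi privacy of the final model of noisy SGD when the $n$ records are reshuffled at each epoch. The losses are $\beta$-smooth and possibly non-convex, the learning rate is $\gamma$, the clipping norm is $L$ and the noise level is $\sigma$. For $\gamma\beta=n^{-1/2}$, Berthier obtained a one-epoch bound of order $\alpha L^2\log n/(\sigma^2\sqrt n)$, assuming $\sigma\ge L\sqrt{2\alpha(\alpha-1)}$. We show that the worst case is $(2+o(1))\,\alpha L^2/(n\sigma^2)$ per epoch, which is the value for linear losses. In dimension up to a small multiple of $n$, this holds as soon as $\sigma\gg Ln^{-1/4}$. For general small learning rates the noise condition is $\sigma\gg L\sqrt{\gamma\beta}$. We prove that this condition is necessary, and that a restriction on the dimension is also necessary at low noise.

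**Keywords:** Rényi differential privacy, shuffling, last iterate, non-convex optimization.

## Introduction

Private models are commonly trained by adding Gaussian noise to clipped gradients [1]. Implementations usually read the data in shuffled order and publish only the last iterate. The standard analysis assumes instead that batches are sampled independently and that every iterate is public.

Berthier [5, Theorem 3.6 and Proposition 3.1] analyzed the last iterate of the shuffled algorithm for smooth non-convex losses. That guarantee deteriorates with the learning rate, loses a logarithm, and needs noise comparable to a full gradient. We improve on all three points. Our main result, Theorem 4.3, gives the exact leading constant for any number of epochs.

Sections 1 to 3 describe the setting and earlier work. Section 4 gives the upper bounds and Section 5 shows where they stop being true. A star in a title indicates new results. The longer proofs are in Appendix A.

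## 1 Motivation: Releasing Only the Final Model

With linear losses, the final model is the sum of all the gradients and all the noise. Each record is then masked by the noise of the entire run. Steinke, Nasr et al. [17] proposed the linear case as a heuristic estimate of last-iterate privacy under Poisson sampling. It is not a valid bound in general, because a non-convex loss can store the training history in the final model [4, 17]. We ask when smoothness and shuffling turn the linear estimate into a guarantee.

## 2 Rényi Differential Privacy

### 2.1 Definition

For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$. Two datasets are neighbors if they differ by the replacement of one record. An algorithm is $(\alpha,\varepsilon)$-RDP if its outputs on any two neighbors have divergence at most $\varepsilon$ [16].

### 2.2 Properties

We use three standard properties. Post-processing does not increase $D_\alpha$. Uniform bounds on conditional divergences add under adaptive composition. The quantity $e^{(\alpha-1)D_\alpha(P\|Q)}$ is jointly convex in $(P,Q)$.

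Throughout, $C$ denotes a universal constant that may change from line to line. The following lemma is a discrete form of Girsanov's theorem.

**Lemma 2.1 (Change of drift).** *Let $R$ be the law of a finite process whose $j$-th state, given the past, is $\mathcal N(m_j,I_d)$. Let $P$ be the law obtained with means $m_j+u_j$, where $m_j,u_j$ are functions of the past. Put $G=dP/dR$ and $\|u\|^2=\sum_j\|u_j\|^2$, and let $q>1$.*

*(a) If $\|u\|\le a$ on every path, then, with norms taken under $R$,*
$$D_q(P\|R)\le qa^2/2,\qquad \|G^{\pm1}\|_q\le e^{qa^2},\qquad \|G^{\pm1}-1\|_4\le Cae^{Ca^2}.$$

*(b) If $p,p'>1$ and $1/p+1/p'=1$, then*
$$e^{(q-1)D_q(P\|R)}\le\Big(\mathbb E_P\exp\big(\tfrac12pp'q(q-1)\|u\|^2\big)\Big)^{1/p'}.$$

## 3 Application to Shuffled SGD

### 3.1 Algorithm

Let $n=bT$. In each of $E$ epochs, a fresh uniform permutation splits the data into batches $\mathcal B_1,\dots,\mathcal B_T$ of size $b$. The updates are
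$$\theta_t=\theta_{t-1}-\frac\gamma b\Big(\sum_{x\in\mathcal B_t}\mathrm{Clip}(\nabla\ell(\theta_{t-1},x),L)+\sigma\xi_t\Big),\qquad \xi_t\sim\mathcal N(0,I_d),$$
where $\mathrm{Clip}(\cdot,L)$ is the projection on the ball of radius $L$. The setting of [5, Section 3.3] is $b=E=1$.

We assume that each record $x$ has an orthogonal projection $H_x$ of rank at most $r\in\{1,\dots,d\}$ such that
$$\|\nabla\ell(\theta,x)-\nabla\ell(\theta',x)\|\le\beta\|H_x(\theta-\theta')\|.$$
For $r=d$ this is ordinary $\beta$-smoothness. Smooth generalized linear models, such as logistic regression, have $r=1$ in every dimension.

Let $\varepsilon_E^*(\alpha)$ be the supremum of $D_\alpha$ between the final models, over all such losses, initial points and neighboring datasets. Set
$$\mu=L/\sigma,\qquad h=\gamma\beta .$$
In the variable $X=b\theta/(\gamma\sigma)$ the algorithm becomes
$$X_t=X_{t-1}+F_t(X_{t-1})+Z_t,\qquad F_t=\sum_{x\in\mathcal B_t}f_x,\qquad Z_t\sim\mathcal N(0,I_d).\tag{1}$$
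Since clipping is non-expansive,
$$\|f_x\|\le\mu,\qquad \|f_x(y)-f_x(y')\|\le\tfrac hb\|H_x(y-y')\|.\tag{2}$$
In particular, $F_t$ is $h$-Lipschitz and bounded by $b\mu$. Conversely, every gradient field satisfying (2) comes from an admissible loss.

### 3.2 Earlier Approaches

**Amplification by iteration.** Feldman et al. [12] hide a record behind the noise added after its use. Berthier's non-convex version [5, Theorem 3.6] gives the bound
$$2\alpha\mu^2\Big/\sum_{j=0}^{T-t}(1+h)^{-2j}$$
for the record used at step $t$. Shuffling is then handled by averaging $e^{(\alpha-1)D_\alpha}$ over $t$. Ye and Shokri [19] also average over the order for strongly convex losses, and so do Chien and Li [7] for non-convex losses on bounded domains. Kong and Ribero [13] treat non-convex losses in cyclic order.

The displayed bound gives no amplification at $t=T$. The average therefore contains the term $e^{2\alpha(\alpha-1)\mu^2}/T$, which is large once $\mu^2\gg\log T$.

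**Amplification by shuffling.** The analyses of [9, 11] need no smoothness and protect all the iterates. They are therefore subject to the lower bounds for that model [8, 10, 14]. For example, constant gradients $\pm L$ give a full trajectory with
$$D_2=\log\big(1+(e^{4\mu^2}-1)/T\big),$$
see [14]. At fixed noise this exceeds the linear-loss value $4\mu^2/T$ by a constant factor, and it diverges when $\mu^2\gg\log T$. Hence no analysis that reveals the iterates can yield Theorem 4.3.

### 3.3 Comparison of the Bounds

| Analysis | Noise | Dimension | RDP |
|---|---|---|---|
| [12], convex, random stopping | $\sigma\ge L\sqrt{2\alpha(\alpha-1)}$ | any | $O(\alpha\mu^2\log n/n)$ |
| [5], non-convex | $\sigma\ge L\sqrt{2\alpha(\alpha-1)}$ | any | $O(\alpha\mu^2\log n/\sqrt n)$ |
| Corollary 4.4, non-convex | $\sigma\ge C_\alpha L/\sqrt{\log n}$ | any | $(2+o(1))\alpha\mu^2/n$ |
| Corollary 4.4, non-convex | $\sigma\gg Ln^{-1/4}$ | $r\le c_\alpha n$ | $(2+o(1))\alpha\mu^2/n$ |

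Table 1: One epoch with $b=1$, $\gamma\beta=n^{-1/2}$ and fixed $\alpha$.

## 4 Privacy of the Final Model*

### 4.1 Privacy in a Fixed Order

A record used at the very end has almost no later noise to hide behind, so we use the earlier noise. Shift Harnack inequalities [18, 3] do this for a deterministic displacement of the endpoint. A gradient depends on the current iterate and is not known in advance. Our coupling predicts it, and corrects the prediction at every step.

**Theorem 4.1 (Privacy of a window).** *Let $X$ and $Y$ be two $k$-step runs of (1) from the same point, with fixed batches that differ in one record at one step. Let $q>1$ and $16qh/b\le\eta\le1$. There is a process $W$ with $W_k=Y_k$ such that*
$$D_q(W_{1:k}\|X_{1:k})\le q\left[(1+\eta)^2(1+4kh)^2\,\frac{2\mu^2}k+\frac{64\,rh^2\log(ek)}{\eta\,b^2}\right].$$

**Corollary 4.2 (Every position is protected).** *If $\alpha h\le1/16$, the last iterate of one epoch in any fixed order is $(\alpha,\varepsilon)$-RDP with*
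$$\varepsilon=32\,\alpha\mu^2\max\{1/T,\,8h\}+64\,\alpha r(h/b)^2\log(1/h).$$

*Proof.* Apply Theorem 4.1 with $\eta=1$ to a window of length $\min\{T,\lfloor1/(4h)\rfloor\}$ containing the differing record. The two runs have the same law before the window, and the steps after it are post-processing. □

For the last record, this replaces the value $2\alpha\mu^2$ of [5, Theorem 3.6].

### 4.2 Privacy after Shuffling

Let $K=1600$ and define
$$\Gamma=\min\Big\{\mu^2,\ \frac{rh^2}{b^2}\log\frac1h\Big\},\qquad \omega=\alpha^2\mu^2\Big(h+\frac{\alpha^2e^{K\alpha\Gamma}}T\Big).$$

**Theorem 4.3 (Main theorem).** *If $\alpha>1$ and $\alpha h\le1/200$, then for every noise level and every number of epochs,*
$$\frac{2\alpha E\mu^2}T\ \le\ \varepsilon_E^*(\alpha)\ \le\ \frac{2\alpha E\mu^2}T\,\exp\big(C(\omega^{1/6}+\omega)\big).$$
*Linear losses attain the lower bound. The upper bound also holds if the model is released at the end of every epoch.*

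### 4.3 Proof Overview

For each possible position of the differing record, we spread its gradient over $k$ steps without changing the last iterate. This gives a path law whose likelihood ratio, with respect to a common reference run, fluctuates by about $\mu/\sqrt k$.

We then average the likelihood ratios themselves. Positions at least $k$ steps apart contribute orthogonal terms, so the average fluctuates by about $\sqrt{k/T}\cdot\mu/\sqrt k=\mu/\sqrt T$. This part does not depend on the dimension. The last $k-1$ steps leave no room to spread a gradient forward, and Theorem 4.1 handles them.

### 4.4 Small Learning Rates

We specialize to the two learning rates of [5, Proposition 3.1].

**Corollary 4.4 (Exact asymptotic privacy).** *Let $b=1$, fix $\alpha>1$ and let $n\to\infty$. Then, uniformly in $E$,*
$$\varepsilon_E^*(\alpha)=(1+o(1))\frac{2\alpha EL^2}{n\sigma^2}$$
*in each of the following cases:*

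1. *$\gamma\beta\le n^{-1/2}$ and $\sigma^2\ge2K\alpha L^2/\log n$, in any dimension;*
2. *$\gamma\beta=n^{-1/2}$, $r\le n/(K\alpha)$ and $\sigma\gg Ln^{-1/4}$;*
3. *$\gamma\beta=1/n$, $r\le n^2/\log n$ and $\sigma\gg Ln^{-1/2}$.*

*Proof.* In the first two cases $e^{K\alpha\Gamma}\le\sqrt n$, so $\omega=O(\mu^2/\sqrt n)\to0$. In the third, $\Gamma\le1$, so $\omega=O(\mu^2/n)\to0$. □

The first case already covers every fixed noise level allowed in [5].

## 5 Non-Linear Losses Can Be Less Private*

### 5.1 The Noise Threshold

A periodic potential slows down a diffusion, as computed by Lifson and Jackson [15]. Such a loss reduces the accumulated noise, yet it preserves a displacement by one full period. Let
$$I_0(A)=\frac1{2\pi}\int_0^{2\pi}e^{A\cos u}\,du.$$
This function exceeds $1$ for $A>0$ and grows like $e^A/\sqrt{2\pi A}$.

**Theorem 5.1 (Periodic losses).** *Fix $\kappa>0$. Along any sequence of parameters with $h\to0$, $\mu^2/T\to0$ and $\mu^2h\ge\kappa$,*
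$$\liminf\frac{\varepsilon_1^*(2)}{4\mu^2/T}\ \ge\ I_0\Big(\frac\kappa{2\pi^2}\Big)^2 .$$
*This holds already for $d=1$.*

So the exponential dependence on $\mu^2h$ in Theorem 4.3 cannot be avoided. Applying the two theorems along subsequences gives an exact criterion.

**Corollary 5.2 (When linear losses are the worst case).** *Suppose $h\to0$ and $\mu^2e^{2K\Gamma}/T\to0$. Then*
$$\varepsilon_1^*(2)\sim4\mu^2/T\iff\gamma\beta L^2/\sigma^2\to0,$$
$$\varepsilon_1^*(2)=O(\mu^2/T)\iff\gamma\beta L^2/\sigma^2=O(1).$$

For bounded $r$, the second hypothesis only says that $\mu^2/T\to0$.

### 5.2 The Role of the Dimension

**Proposition 5.3 (Leakage in high dimension).** *Let $T\ge2$, $h\le1/4$ and $\Gamma_0=\min\{\mu^2,rh^2/b^2\}$. If $\Gamma_0\ge800\log(2T)$, then $\varepsilon_1^*(\alpha)\ge\Gamma_0/400$ for all $\alpha\ge2$.*

Take $b=1$, $\gamma\beta=n^{-1/2}$ and $r\ge800\,n\log(2n)$. The privacy loss then diverges for $\sigma\le L/\sqrt{800\log(2n)}$. Thus the noise condition in case 1 of Corollary 4.4 is optimal up to a constant factor, and the rank condition in case 2 is optimal up to a factor of order $\log n$.

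## Conclusion

For shuffled DP-SGD with a small learning rate and moderate dimension, smooth non-convex losses leak asymptotically no more than linear ones when $\sigma\gg L\sqrt{\gamma\beta}$. At that threshold they can leak strictly more.

The results have limits. They concern unprojected updates and end-of-epoch models, so they do not address the conjectures of [5, Section 4] on the full trajectory. The necessity of the noise condition is proved for $\alpha=2$ and one epoch. A logarithmic gap remains in the dimension threshold, and the constants in Theorem 4.3 are not tuned for numerical accounting.

## References

[1] M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

[2] S. Aida, T. Masuda, and I. Shigekawa. Logarithmic Sobolev inequalities and exponential integrability. *J. Funct. Anal.*, 126, 1994.

[3] J. M. Altschuler and S. Chewi. Shifted composition II: shift Harnack inequalities and curvature upper bounds. arXiv:2401.00071.

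[4] M. S. M. S. Annamalai. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496.

[5] E. Berthier. *Differential Privacy for Machine Learning*. Internship report, ENS Paris-Saclay and EPFL, 2019.

[6] J. Bok, W. Su, and J. M. Altschuler. Shifted interpolation for differential privacy. *ICML*, 2024.

[7] E. Chien and P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068.

[8] L. Chua et al. How private are DP-SGD implementations? *ICML*, 2024.

[9] Ú. Erlingsson et al. Amplification by shuffling: from local to central differential privacy via anonymity. *SODA*, 2019.

[10] M. B. Ertan and M. van Dijk. Fundamental limitations of favorable privacy-utility guarantees for DP-SGD. arXiv:2601.10237.

[11] V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones. *FOCS*, 2021.

[12] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

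[13] W. Kong and M. Ribero. Privacy of the last iterate in cyclically-sampled DP-SGD on nonconvex composite losses. arXiv:2407.05237.

[14] S. P. Liew and T. Takahashi. Shuffle Gaussian mechanism for differential privacy. arXiv:2206.09569.

[15] S. Lifson and J. L. Jackson. On the self-diffusion of ions in a polyelectrolyte solution. *J. Chem. Phys.*, 36, 1962.

[16] I. Mironov. Rényi differential privacy. *CSF*, 2017.

[17] T. Steinke, M. Nasr, et al. The last iterate advantage: empirical auditing and principled heuristic analysis of differentially private SGD. arXiv:2410.06186.

[18] F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. *Ann. Probab.*, 42, 2014.

[19] J. Ye and R. Shokri. Differentially private learning needs hidden state (or much faster convergence). *NeurIPS*, 2022.

## A Deferred Proofs

Besides the inequalities of Hölder and Hoeffding, we use three classical facts.

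- **Hardy's inequality, dual form.** For $y_m\ge0$, we have $\sum_{j\ge1}\big(\sum_{m\ge j}y_m/m\big)^2\le4\sum_m y_m^2$.
- **Burkholder's inequality.** Martingale differences satisfy $\|\sum_jd_j\|_4^2\le C\sum_j\|d_j\|_4^2$.
- **Gaussian exponential integrability [2].** If $N$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector and $0\le2\lambda\Lambda^2<1$, then
$$\mathbb Ee^{\lambda N^2}\le\exp\Big(\frac{\lambda\,\mathbb EN^2}{1-2\lambda\Lambda^2}\Big).\tag{3}$$

### A.1 Proof of Lemma 2.1

(a) Under $R$, we have $\log G=M-\|u\|^2/2$, where $M=\sum_j\langle u_j,Z_j\rangle$ and the $Z_j$ are the Gaussian innovations. Successive conditioning gives
$$\mathbb E\exp(\lambda M-\lambda^2\|u\|^2/2)=1\qquad(\lambda\in\mathbb R).$$
Hence $\mathbb EG^\lambda\le e^{\lambda(\lambda-1)a^2/2}$ for $\lambda\notin(0,1)$, which proves the first two bounds. Also $\mathbb Ee^{\lambda M}\le e^{\lambda^2a^2/2}$, so $\|M\|_8\le Ca$. The third bound follows from $|G^{\pm1}-1|\le|\log G|\,(G+G^{-1})$ and Cauchy–Schwarz.

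(b) Under $P$, with $M$ built from the innovations of $P$, we have $\log G=M+\|u\|^2/2$. For $\lambda=q-1$,
$$e^{\lambda D_q(P\|R)}=\mathbb E_PG^\lambda=\mathbb E_P\Big[e^{\lambda M-p\lambda^2\|u\|^2/2}\;e^{(p\lambda^2+\lambda)\|u\|^2/2}\Big].$$
The $p$-th power of the first factor has mean one. Apply Hölder's inequality and $p\lambda^2+\lambda\le pq(q-1)$. □

### A.2 Proof of Theorem 4.1

Let $X$ have drifts $F_j$ and let $Y$ have drifts $F_j+\mathbf 1_{j=t}\,v$, where $v=f_x-f_{x'}$. Define the seminorm $|y|^2=\frac12(\|H_xy\|^2+\|H_{x'}y\|^2)$. Then
$$|y|\le\|y\|,\qquad\mathbb E|Z_1|^2\le r,\qquad\|v\|\le2\mu,\qquad\|v(y)-v(y')\|\le\tfrac{2h}b|y-y'|.$$

**Step 1: Build the coupling.** Let $V_j=v(Y_{\min(j,t)-1})$. This is the prediction of $V_t=v(Y_{t-1})$ available before step $j$. Starting from $A_0=0$, set
$$a_j=\frac{V_j-A_{j-1}}{k-j+1},\qquad A_j=A_{j-1}+a_j,\qquad W_j=Y_j+A_j-\mathbf 1_{j\ge t}V_t .$$
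We have $W_0=Y_0$. Since $A_k=V_k=V_t$, we also have $W_k=Y_k$. Each $A_j$ is a convex combination of $0,V_1,\dots,V_j$, so $\|W_j-Y_j\|\le4\mu$.

The difference $W_j-Y_j$ is a function of $Y_{0:j-1}$. By induction, $W_{0:j}$ and $Y_{0:j}$ determine each other. Moreover
$$W_j=W_{j-1}+F_j(W_{j-1})+u_j+Z_j,\qquad u_j=a_j+F_j(Y_{j-1})-F_j(W_{j-1}).$$
Thus $u_j$ is a function of the past of $W$, and $\|u_j\|\le\|a_j\|+4h\mu$.

**Step 2: Bound the added drift.** From $V_j-A_j=(k-j)a_j$ we get $a_{j+1}-a_j=(V_{j+1}-V_j)/(k-j)$. For $1\le i<k$, put $c_i=\frac1{(k-i)(k-i+1)}$, so that $\sum_{i\le j}c_i=\frac1{k-j}-\frac1k$. Then
$$a_j=\frac{V_j}k+\sum_{i<j}c_i(V_j-V_i),$$
because both sides agree at $j=1$ and have the same increments.

Let $S_{ij}$ be the sum of the $Z_l$ over $i\le l<\min(j,t)$. The drifts are bounded by $b\mu$, so
$$\|V_j-V_i\|\le2h\mu(j-i)+\tfrac{2h}b|S_{ij}|.$$
Since $j-i\le k-i$,
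$$\sum_{i<j}c_i(j-i)\le\log\frac k{k-j+1},\qquad\sum_{j=1}^k\log^2\frac k{k-j+1}\le\int_0^k\log^2\frac ky\,dy=2k.$$
The triangle inequality in $\ell_2$, together with $4+2\sqrt2\le8$, now gives $\|u\|\le\bar a+N$, where
$$\bar a=\frac{2\mu}{\sqrt k}(1+4kh),\qquad N=\frac{2h}b\Big(\sum_{j=1}^k\Big(\sum_{i<j}c_i|S_{ij}|\Big)^2\Big)^{1/2}.$$

**Step 3: Control the random part.** We have $\mathbb E|S_{ij}|^2\le r(k-i)$ and
$$\sum_{i<j}c_i\sqrt{k-i}\le\sum_{m\ge k-j+1}\frac1{\sqrt m\,(m+1)}\le\frac2{\sqrt{k-j+1}}.$$
Minkowski's inequality therefore yields $\mathbb EN^2\le16\,r(h/b)^2\log(ek)$.

Next, $N$ is a seminorm of $Z=(Z_1,\dots,Z_k)$, and
$$\sum_{i<j}c_i|S_{ij}|\le\sum_{l<j}\frac{\|Z_l\|}{k-l}.$$
Hardy's inequality gives $N\le(4h/b)\|Z\|$. Hence $N$ is $(4h/b)$-Lipschitz.

**Step 4: Conclude.** Take $p=1+\eta$ and $p'=1+1/\eta$, so that $\|u\|^2\le p\bar a^2+p'N^2$. Let $\lambda=\frac12pp'^2q(q-1)\le4q^2/\eta^2$. The hypothesis on $\eta$ gives $\lambda(4h/b)^2\le1/4$. By (3), $\mathbb Ee^{\lambda N^2}\le e^{2\lambda\mathbb EN^2}$. Lemma 2.1(b) then gives
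$$D_q(W_{1:k}\|X_{1:k})\le q\big(p^2\bar a^2/2+pp'\,\mathbb EN^2\big).$$
Since $pp'\le4/\eta$, this is the claim. □

### A.3 Proof of Theorem 4.3

For the lower bound, give the differing records the constant fields $\pm\mu e_1$, and give all other records the field $0$. Starting from $0$, the outputs are $\mathcal N(\pm E\mu e_1,ET\,I_d)$. Their divergence is $2\alpha E\mu^2/T$.

For the upper bound, composition reduces the problem to one epoch from an arbitrary fixed point $X_0$.

**Step 1: Choose the window length.** Set
$$s^2=8(\omega^{1/3}+\omega),\qquad k=\Big\lceil\frac{\alpha^2\mu^2}{s^2}\Big\rceil,\qquad w=\frac{k-1}T,\qquad B=e^{K\alpha\Gamma/2}.$$
We have $k-1\le\alpha^2\mu^2/s^2$. The definition of $\omega$ gives $\alpha^2\mu^2h\le\omega$ and $\alpha^4\mu^2B^2/T\le\omega$. Therefore
$$\max\{(k-1)h,\ \alpha wB\}\le\frac\omega{s^2}\le\frac{\min(1,s)}8,\qquad wB\le\frac{\sqrt\omega}{s^2}\,\frac\mu{\sqrt T}\le\frac{s\mu}{\sqrt T}.\tag{4}$$
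In particular, either $k=1$, or both $kh\le1/4$ and $k\le T/4$. Put
$$a=\frac{2\mu}{\sqrt k}\big(1+(k-1)h\big),\qquad\text{so that}\qquad a\le\frac{3s}\alpha,\qquad a\sqrt k\le2\mu(1+s).\tag{5}$$

**Step 2: Reduce the shuffle to one swap.** We use the swap representation of [9]. Let $x,x'$ be the differing records. Place the differing record first and the other records in uniformly random order $z_2,\dots,z_n$. Then swap position $1$ with a uniform position $i\in\{1,\dots,n\}$. The result is a uniform permutation. By joint convexity, we may fix $z_2,\dots,z_n$.

Put $z_1=x$. Let $F_j$ be the drifts for the order $z_1,\dots,z_n$, and let $R$ be the corresponding path law. Expectations and $L^q$ norms below are taken under $R$, and $(\mathcal F_j)$ is the filtration of the path.

Suppose position $i$ belongs to batch $t$, and the differing record is $y\in\{x,x'\}$. The run after the swap is
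$$Y_j=Y_{j-1}+F_j(Y_{j-1})+\mathbf 1_{j=1}U+\mathbf 1_{j=t}V+Z_j,$$
where $U=(f_{z_i}-f_{z_1})(X_0)$ and $V=(f_y-f_{z_i})(Y_{t-1})$. Both have norm at most $2\mu$. The vector $U$ is deterministic and does not depend on $y$.

We will construct a process $W$ with $W_T=Y_T$. Write $P_i$ for its path law when $y=x$, and $P_i'$ when $y=x'$. Let $G_i,G_i'$ be their densities with respect to $R$. Call $i$ and $t$ *early* if $t\le T-k+1$, and *late* otherwise. The fraction of late positions is $w$.

**Step 3: Treat the early positions.** Here we use a forward shift, as in [12, 6]. Let $\lambda_j^t=1-(j-t+1)/k$ for $t\le j<t+k$, and $\lambda_j^t=0$ otherwise. Set
$$W_j=Y_j-\lambda_j^1U-\lambda_j^tV.$$
Then $W_T=Y_T$. Relative to $R$, the process $W$ has the added drift
$$u_j=\frac Uk\mathbf 1_{j\le k}+\frac Vk\mathbf 1_{t\le j<t+k}+F_j\big(W_{j-1}+\lambda_{j-1}^1U+\lambda_{j-1}^tV\big)-F_j(W_{j-1}).$$
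Here $V=(f_y-f_{z_i})(W_{t-1}+\lambda_{t-1}^1U)$, so $u_j$ is a function of the past of $W$. Since $\sum_j(\lambda_j^t)^2\le(k-1)^2/k$, we have $\|u\|\le2a$. Lemma 2.1(a) and (5) give
$$\|G_i^{\pm1}\|_{12\alpha}\le e^{Cs^2/\alpha},\qquad\|G_i^{\pm1}-1\|_4\le Cae^{Cs^2},\tag{6}$$
and the same holds for $G_i'$.

On a given path $W$, the values of $V$ for $y=x$ and $y=x'$ differ by at most $2\mu$. The two drift sequences therefore differ by at most $a$ in $\ell_2$, so $D_2(P_i\|P_i')\le a^2$. It follows that
$$\begin{aligned}\mathbb E(G_i-G_i')^2&\le\mathbb E\frac{(G_i-G_i')^2}{G_i'}+\|G_i-G_i'\|_4^2\,\|1-1/G_i'\|_2\\&\le e^{a^2}-1+Ca^3e^{Cs^2}\ \le\ a^2\big(1+Cse^{Cs^2}\big).\end{aligned}\tag{7}$$

The two added drifts coincide for $j<t$, and both vanish for $j\ge t+k$. Consequently
$$G_i-G_i'\ \text{ is }\mathcal F_{t+k-1}\text{-measurable},\qquad\mathbb E[G_i-G_i'\mid\mathcal F_{t-1}]=0.\tag{8}$$

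**Step 4: Treat the late positions.** These exist only if $k\ge2$. The first $k$ steps and the last $k$ steps are then disjoint. For $j\le T-k$, set $W_j=Y_j-\lambda_j^1U$. The added drift on this part has norm at most $a$, and $W_{T-k}=Y_{T-k}$.

On the last $k$ steps, the batches differ from the reference batches in one record. Let $q=12\alpha$.

- If $\Gamma=\mu^2$, keep $W=Y$ on these steps. By Lemma 2.1(a), the conditional divergence of order $q$ from $R$ is at most $2q\mu^2$.
- Otherwise use the process of Theorem 4.1 with $\eta=1$, which is allowed because $192\alpha h\le1$. Since $kh\le1/4$, the conditional divergence is at most $q(32\mu^2/k+64\Gamma)$.

In both cases, composition gives $D_q(P_i\|R)\le Cs^2/\alpha+768\,\alpha\Gamma$, and likewise for $P_i'$. Hence
$$\|G_i\|_{12\alpha},\ \|G_i'\|_{12\alpha}\le Be^{Cs^2/\alpha}.\tag{9}$$

**Step 5: Average the densities.** Let $G=\frac1n\sum_iG_i$, $G'=\frac1n\sum_iG_i'$ and $\Delta=G-G'$. Write $\Delta=\frac1T\sum_t\Delta_t$, where $\Delta_t$ is the average of $G_i-G_i'$ over the positions in batch $t$.

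Split the early steps into their $k$ residue classes modulo $k$. By (8), the $\Delta_t$ within each class are martingale differences. If the classes have sizes $n_1,\dots,n_k$, then $\sum_c\sqrt{n_c}\le\sqrt{kT}$. We use orthogonality and (7) within each class, the triangle inequality between classes, and (9) for the late steps. With (4) and (5), this gives
$$\|\Delta\|_2\le\sqrt{\frac kT}\,a\big(1+Cse^{Cs^2}\big)+2wBe^{Cs^2}\le\frac{2\mu}{\sqrt T}\big(1+Cse^{Cs^2}\big).\tag{10}$$
The same argument, with Burkholder's inequality and (6), gives
$$\|\Delta\|_4\le Ce^{Cs^2}\mu/\sqrt T.\tag{11}$$

Let $\Psi=\max\{G,G',1/G,1/G'\}\ge1$. By (6) and (9),
$$\|G\|_{12\alpha}\le(1+wB)e^{Cs^2/\alpha},\qquad\|1/G\|_{12\alpha}\le(1-w)^{-1}e^{Cs^2/\alpha}.$$
For the second bound, we dropped the late terms from $G$ and used the convexity of $y\mapsto1/y$. The same bounds hold for $G'$. Since $w\le wB\le1/(8\alpha)$, we obtain $\mathbb E\Psi^{12\alpha}\le Ce^{Cs^2}$.

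By (4), (5), (6) and (9), we also have $\|G-1\|_4+\|G'-1\|_4\le C(s/\alpha)e^{Cs^2}$. Finally,
$$\Psi^{3\alpha}-1\le3\alpha\Psi^{3\alpha-1}(\Psi-1)\le3\alpha\Psi^{3\alpha}\big(|G-1|+|G'-1|\big).$$
Hölder's inequality then yields
$$\|\Psi^{3\alpha}-1\|_2\le Cse^{Cs^2}.\tag{12}$$

**Step 6: Pass to the Rényi divergence.** For $y>0$, Taylor's formula gives
$$y^\alpha\le1+\alpha(y-1)+\tfrac12\alpha(\alpha-1)(y-1)^2\max\{1,y^{\alpha-2}\}.$$
Take $y=G/G'$, multiply by $G'$ and integrate. Since $\mathbb E\Delta=0$ and $2|\alpha-2|+1\le3\alpha$,
$$\mathbb E\big[G^\alpha G'^{\,1-\alpha}\big]\le1+\tfrac12\alpha(\alpha-1)\,\mathbb E\big[\Delta^2\Psi^{3\alpha}\big].$$
The two output laws are the time-$T$ marginals of $G\,dR$ and $G'\,dR$. By post-processing and (10)–(12), their divergence is at most
$$\frac\alpha2\Big(\|\Delta\|_2^2+\|\Delta\|_4^2\,\|\Psi^{3\alpha}-1\|_2\Big)\le\frac{2\alpha\mu^2}T\big(1+Cse^{Cs^2}\big).$$
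To finish, note that $1+Cse^{Cs^2}\le e^{C(s+s^2)}$ and $s+s^2\le C(\omega^{1/6}+\omega)$. □

### A.4 Proof of Theorem 5.1

Decreasing $\beta$ shrinks the class of losses, so we may assume $h=\kappa/\mu^2$. Then $h\to0$ and $Th\to\infty$. We use only the first coordinate. Fix $0<A<\kappa/(2\pi^2)$. In this proof, implicit constants may depend on $A$.

**Step 1: Build the losses.** Put $\nu=\sqrt{2h/A}$ and $p=2\pi/\nu$. The ratio $p/\mu=\sqrt{2\pi^2A/\kappa}$ is a constant less than $1$. Give every common record the $p$-periodic field
$$f(y)=-\frac h{b\nu}\sin(\nu y),$$
and give the differing records the fields $f\pm p$. Since $|f|\le hp$, condition (2) holds for small $h$.

Start from $0$. By periodicity, in every order the two outputs are $X_T\pm p$, where $y_j=\nu X_j$ satisfies
$$y_j=y_{j-1}-h\sin y_{j-1}+\nu Z_j,\qquad y_0=0.$$

**Step 2: Bound the variance over a short time.** Define
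$$\Phi(y)=2\int_0^ye^{-A\cos z}\int_0^ze^{A\cos u}\,du\,dz.$$
It solves $\Phi''(y)-A\sin(y)\,\Phi'(y)=2$, and its first four derivatives are $O(1+|y|)$. Both $e^{A\cos}$ and $e^{-A\cos}$ have mean $I_0(A)$ over a period, so
$$\Phi(y)=I_0(A)^2y^2+O(1+|y|).$$

The increment $\delta=-h\sin y+\nu Z$ has mean $-h\sin y$. It also satisfies
$$\mathbb E\delta^2=\nu^2+O(h^2),\qquad\mathbb E\delta^3=O(h^2),\qquad\mathbb E[\delta^4(1+|\delta|)]=O(h^2).$$
Since $h=A\nu^2/2$, Taylor's formula gives
$$\mathbb E\Phi(y+\delta)=\Phi(y)+\nu^2+O\big(h^2(1+|y|)\big).$$

Choose integers $m\le h^{-2}$ with $mh\to\infty$ and $m=o(T)$. Let $J=\max_{j\le m}\|y_j\|_2$. Summing the last display over at most $m$ steps gives $I_0(A)^2J^2\le m\nu^2+O(1+J)$. As $m\nu^2\to\infty$,
$$J^2\le(1+o(1))\,m\nu^2/I_0(A)^2 .$$

**Step 3: Extend to the whole epoch.** The map $y\mapsto y-h\sin y$ is increasing and commutes with translation by $2\pi$. With the same noise, the displacement of the chain from any starting point therefore differs by at most $2\pi$ from its displacement from $0$. The latter has mean zero by symmetry. Hence $|\mathbb E[y_T\mid\mathcal F_j]-y_j|\le2\pi$.

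It follows that an increment of the martingale $\mathbb E[y_T\mid\mathcal F_j]$ over at most $m$ steps has $L^2$ norm at most $J+6\pi$. By orthogonality,
$$\operatorname{Var}X_T\le\nu^{-2}\lceil T/m\rceil(J+6\pi)^2\le(1+o(1))\,T/I_0(A)^2 .$$

**Step 4: Conclude.** The two outputs have the same variance, and their means differ by $2p$. Cauchy–Schwarz gives $e^{D_2}-1\ge4p^2/\operatorname{Var}X_T$. Since $p^2/T\to0$,
$$D_2\ge(1-o(1))\,4p^2I_0(A)^2/T.$$
Letting $A\uparrow\kappa/(2\pi^2)$, so that $p/\mu\to1$, proves the theorem. □

### A.5 Proof of Proposition 5.3

Let $a=\min\{\mu/\sqrt r,\,h/b\}\le1/4$, so that $ra^2=\Gamma_0$. Give the record $x$ the gradient field
$$f_x(y)=-a(\sin y_1,\dots,\sin y_r,0,\dots,0).$$
Give $x'$ and all other records the field $0$. Condition (2) holds. Start from $0$, and let $P$ and $Q$ be the output laws with $x$ and $x'$ respectively.

Let $S\sim\mathcal N(0,T-1)$ and $Z\sim\mathcal N(0,1)$ be independent. Under $Q$, the first $r$ output coordinates are independent copies of $S+Z$. Under $P$, the record $x$ is in the last batch with probability $1/T$. Conditionally on this event, these coordinates are independent copies of $S-a\sin S+Z$.

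We have $\cos(S-u)\ge\cos S+u\sin S-u^2/2$ and $\mathbb E\sin^2S\ge(1-e^{-2})/2$. Therefore
$$\mathbb E\cos(S-a\sin S+Z)-\mathbb E\cos(S+Z)\ge e^{-1/2}\big(a-a^2/2\big)\,\mathbb E\sin^2S\ge a/5 .$$

Let $\mathcal S$ be the event that the average cosine of the first $r$ coordinates exceeds its mean under $Q$ by at least $a/10$. Hoeffding's inequality gives
$$Q(\mathcal S)\le e^{-\Gamma_0/200},\qquad P(\mathcal S)\ge\frac{1-e^{-\Gamma_0/200}}T\ge\frac1{2T}.$$
For $\alpha\ge2$, we conclude that
$$D_\alpha(P\|Q)\ge D_2(P\|Q)\ge\log\frac{P(\mathcal S)^2}{Q(\mathcal S)}\ge\frac{\Gamma_0}{200}-2\log(2T)\ge\frac{\Gamma_0}{400}.\qquad□$$
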